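# The Price of a Switch in Bounded Full-Information Regret Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a full-information game with losses in $[0,1]$, and a base strategy with a known regret bound $v(n)$ against the best single expert on any $n$ consecutive trials. We show that $O(\log T)$ restarted copies of this strategy suffice for regret $O(m\,\bar v(T/m))$ against the best sequence of experts with $m$ blocks. Here $\bar v(n)=v(1)+v(4)+v(16)+\cdots$, summed over the powers of four up to $n$. The loss need not be mixable or curved, whereas earlier reductions for such losses pay at least $\sqrt{mT}$ however small $v$ is. For $v(n)=n^\alpha$ with $0<\alpha<1$ we obtain regret $O(\sum_I|I|^\alpha)$ for all partitions into blocks $I$ simultaneously. For $m\ge3$ the general bound is attained, up to a constant, by a two-expert game for every nondecreasing $v$ with $v(1)=1$ and $v(n)/\sqrt n$ nonincreasing. The method extends to loss horizons. We also show that for $\alpha<1/2$ a static bound $n^\alpha$ does not by itself imply a matching strongly adaptive bound.

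## 1 Introduction

Suppose that we can predict almost as well as the best single expert, and that the data change character a few times. If we were told when the changes occur, we would restart our strategy at those times. How much does it cost not to be told?

Koolen [10, Chapter 2] studies this question for binary prediction with two constant experts. He finds the minimax strategy, and his computations suggest that the factor $\ln T$ in the usual regret bound is superfluous. He ends by asking about switching between more complicated experts, about loss horizons, and about other loss functions. We treat these questions together, for all full-information games with bounded losses.

**The Obstacle** Let a base strategy have regret at most $v(n)$ on $n$ trials. With $T$ trials divided into $m$ known blocks of equal length, restarting gives regret $m\,v(T/m)$. When the blocks are unknown, the standard approach starts many copies of the base strategy and lets a master algorithm compete with them.

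This is cheap for mixable losses [13]. For general losses, competing with just two black-box experts costs order $\sqrt T$ [10, Sections 2.5.4 and 2.6.3]. The master then destroys every static rate faster than $\sqrt n$. Such rates do occur without mixability, for example in linear optimisation with hints [6].

**Results** We remove this obstacle. Write

$$\bar v(n):=\sum_{h\ge0:\ 4^h\le n}v(4^h).$$

Our algorithm, the *cascade*, has switching regret $O(m\,\bar v(T/m))$. Table 1 shows some cases. In each of them the cascade needs to know neither $T$ nor $m$.

**Table 1** Order of the switching regret for general bounded losses.

| Static regret $v(n)$ | Earlier reductions (Section 9) | The cascade |
|---|---|---|
| $1$ | $\sqrt{mT}$ | $m\ln(eT/m)$ |
| $\ln(en)$ | $\sqrt{mT}$ | $m\ln^2(eT/m)$ |
| $n^\alpha$, $0<\alpha<1/2$ | $\sqrt{mT}$ | $m^{1-\alpha}T^\alpha$ |
| $\sqrt n$ | $\sqrt{mT}$ | $\sqrt{mT}$ |

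At every polynomial rate, not knowing the switch times thus costs only a constant factor. At slower growth it can cost more. For $m\ge3$ and every $v$ with $v(1)=1$ and $v(n)/\sqrt n$ nonincreasing, we construct a game with minimax static regret of order $v(n)$ and minimax switching regret of order $m\,\bar v(T/m)$.

**The Idea** We never try to compete with the copies. We use them as certificates: the loss of a copy, minus its regret bound, is a lower bound on the loss of every expert. Compare the certificate of one slow copy with the summed certificates of faster copies on the same trials.

If the two are far apart, the smaller lies far below the loss of every expert. We restart at that moment, and this surplus pays for the restart. If they stay close, the slow certificate is nearly as small as the faster ones. The comparison continues down to copies that last a single trial, which no switch can harm.

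**Goal & Outline** Section 2 defines the games. Section 3 presents the cascade, and Section 4 analyses it. We derive the switching bounds in Section 5 and variations, including a loss horizon, in Section 6. Section 7 proves the matching lower bound. Section 8 shows why the usual route through strongly adaptive regret is closed. We discuss earlier work in Section 9 and conclude in Section 10.

## 2 Regret Games

### 2.1 The Protocol

In trial $t$, Adversary may show side information, and we choose an action from a convex set. She then reveals the outcome. It determines a convex loss function $\ell_t$ with values in $[0,1]$, which we can evaluate at any action. It also determines a loss $\ell_t(\xi)\in[0,1]$ for each expert $\xi$ in a nonempty set $\Xi$.

Convexity is no restriction. For the $0/1$ loss, say, the actions are probability distributions and $\ell_t$ is the expected loss. The set $\Xi$ may be infinite, and experts need not be actions. We call the game *stationary* if Adversary has the same options in every trial, whatever happened before.

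For an interval $I$ of trials, let $L(I)$ be our cumulative loss, and let

$$L^*(I):=\inf_{\xi\in\Xi}\sum_{t\in I}\ell_t(\xi).$$

If $P$ partitions an interval $W$ into intervals, called *blocks*, our *switching regret* is

$$R(P):=L(W)-\sum_{I\in P}L^*(I).$$

The *minimax regret* $\mathcal V(T,m)$ is the value of the game in which Adversary stops at any time $0\le t\le T$ and then partitions $[1,t]$ into at most $m$ blocks. The *static* minimax regret is $\mathcal V(T):=\mathcal V(T,1)$.

### 2.2 Clocks and Horizons

The following notion covers both time horizons and loss horizons. A *clock* assigns to each interval $I$ a reading $\mu(I)\ge|I|$, known once $I$ has been played. We require $\mu(\emptyset)=0$ and

$$\mu(I\cup J)\ge\mu(I)+\mu(J)\qquad\text{for adjacent disjoint intervals }I,J.$$

The clock is *additive* if equality always holds. The main example is the *time clock* $\mu(I)=|I|$.

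An interval *fits horizon $n$* if its reading without its last trial is less than $n$. Its subintervals then fit horizon $n$ too. For the time clock and integer $n$, this just means $|I|\le n$.

### 2.3 The Base Strategy

We are given a strategy $A_n$ for each integer horizon $n\ge1$, and a known function $v$, such that:

> A fresh copy of $A_n$, started in the first trial of an interval $I$ that fits horizon $n$, suffers loss at most $L^*(I)+v(n)$ on $I$. (2.1)

Throughout, $v:[1,\infty)\to[1,\infty)$ is nondecreasing and satisfies $v(4n)\le4v(n)$. The last condition is mild, since running $A_n$ four times in a row serves horizon $4n$. It implies

$$\bar v(4n)\le5\,\bar v(n).\tag{2.2}$$

We write $C$ for absolute constants and $C_\alpha$ for constants that depend only on $\alpha$.

## 3 The Cascade

### 3.1 Cells

Fix an integer $B\ge4$. We cover the trials by nested intervals, called *cells*, which are formed online.

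A cell of *height* $h$ closes as soon as its reading reaches $B^h$, in which case it is *full*. It also closes when its parent closes. A cell of height $h\ge1$ is covered by consecutive cells of height $h-1$, its children.

A cell of height $h$ fits horizon $B^h$, and cells of height $0$ are single trials. Each cell has at most $B$ children. Indeed, all children except the last are full and end before the parent's last trial, so there are fewer than $B$ of those.

The top cells, or *roots*, follow one another in time. We use either roots of one fixed height, or *growing roots* of heights $0,1,2,\ldots$

### 3.2 The Algorithm

An open cell is either *alive* or *dead*. A live cell of height $h$ carries a copy of $A_{B^h}$. We call $v(B^h)$ the *price* of the cell and of its copies. Each copy has a counter, its *gap*, which is zero when the copy is fresh.

---

**Algorithm 3.1** The cascade, with $\varepsilon:=1/(2B)$ and $\kappa:=16B^2$. In each trial:

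1. Every cell that opens in this trial is alive and gets a fresh copy.
2. Number the live open cells $0,1,\ldots,r$ from the top down. This number is the *rank*. Give rank $j<r$ the weight $(1-\varepsilon)\varepsilon^j$ and rank $r$ the weight $\varepsilon^r$. Play the weighted average of the copies' actions.
3. Observe the outcome. The *book loss* of a copy is its loss, less its price if this is its first trial. For each $j<r$, add to the gap of copy $j$ its book loss minus the book loss of copy $j+1$.
4. Find the highest copy whose absolute gap is at least $\kappa$ times its price. If there is one, its cell dies, and all open cells below it, dead or alive, become alive and get fresh copies.

---

A cell of height $0$ never dies, so it always has rank $r$. With the time clock and growing roots, trial $t$ involves at most $2+\log_B t$ copies. The algorithm then uses only their actions, their losses and the function $v$. It does not need the losses of the experts.

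### 3.3 Runs

A *run* is the nonempty interval of trials played by one copy, labelled with its cell. We write $v_E$ for the price of run $E$. A run is *fatal* if it ends with the death of its own cell.

**3.1. LEMMA.** *The rank of a run is constant. A run $E$ of positive height is partitioned by runs of the next rank. The absolute gap of $E$ never exceeds $(\kappa+2)v_E$.*

*Proof.* The cells above that of $E$ change only when one of them dies or closes. Either event ends $E$, so its rank is constant.

The run begins when its cell opens or just after a higher cell dies. In both cases all lower cells have fresh copies. It ends when its cell closes, or when that cell or a higher one dies. In these cases all lower runs end too. This gives the partition.

Before each trial of $E$ the absolute gap is below $\kappa v_E$, since otherwise step 4 would have ended the run. One trial changes the gap by at most $1+v_E\le2v_E$. $\square$

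The runs in this partition are the *children* of $E$. So the runs form a forest whose leaves are single trials.

To count runs we need a second relation. Let $E$ be a run whose cell has a parent cell $Q$. The *sponsor* of $E$ is the latest run of $Q$ that begins no later than $E$.

**3.2. LEMMA.** *A run of rank $j$ sponsors at most $B$ runs during its own lifetime, all of rank $j+1$. If it is fatal, it sponsors at most $B$ further runs, all of rank $j$. It sponsors no others.*

*Proof.* Let $E$ and $Q$ be as above. If $Q$ is alive during $E$, then the sponsor contains $E$ and has rank one less.

If $Q$ is dead during $E$, the sponsor is the run with which $Q$ last died. No higher cell has died since, as that would have revived $Q$. Hence $E$ and its sponsor have the same live cells above them, and so the same rank.

Successive runs of one child cell of $Q$ are separated by the death of $Q$ or of a higher cell. The former moves us from the first case to the second, and the latter changes the sponsor. So for a given sponsor, each of the at most $B$ child cells contributes at most one run in each case. $\square$

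## 4 Restarts Pay for Themselves

Fix a window $W=[s,T]$, a partition $P$ of $W$, and an expert for each block. Together these experts form the *comparator*. We cut off all cells and runs at time $T$.

Call a cell or run *split* if it contains both the first trial of some block and the trial just before it. An unsplit run that meets $W$ lies inside one block. We need three sums of prices:

- $V_{\rm root}$ is the sum over the roots that meet $W$.
- $V_{\rm split}$ is the sum over the split runs.
- $V_{\rm edge}$ is the sum over the cells that contain both $s-1$ and $s$. It is zero if $s=1$.

**4.1. THEOREM.** *Under (2.1), the cascade guarantees*

$$R(P)\le2V_{\rm root}+33B^2\,V_{\rm split}+2B\,V_{\rm edge}.$$

Runs inside a block, other than those of the roots, do not appear in this bound, however many there are.

*Proof.* All sums range over runs that meet $W$. Let $j_E$ be the rank of $E$ and let $w_E\le\varepsilon^{j_E}$ be its weight. Let $x_E$ be the book loss of $E$ minus the loss of the comparator, both summed over $E\cap W$. Put

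$$X:=\sum_E\varepsilon^{j_E}v_E\qquad\text{and}\qquad F:=\sum_{E\text{ fatal and unsplit}}\varepsilon^{j_E}v_E.$$

The weights in each trial sum to one. By convexity, our regret against the comparator is at most

$$\sum_Ew_E(x_E+v_E)\le X+\sum_Ew_Ex_E.\tag{4.1}$$

We bound the two terms in turn.

*The cost of all runs.* A root has exactly one run. Charge every other run to its sponsor, whose price is at least as large.

A sponsor that misses $W$ ended before $s$, and its cell is still open and dead in trial $s$. It is the last run of that cell before $s$. So the prices of such sponsors total at most $V_{\rm edge}$. The fatal runs that meet $W$ contribute at most $F+V_{\rm split}$ to $X$. Lemma 3.2 now gives

$$X\le V_{\rm root}+\varepsilon BX+B\,(F+V_{\rm split}+V_{\rm edge}).$$

Since $\varepsilon B=1/2$,

$$X\le2V_{\rm root}+2B\,(F+V_{\rm split}+V_{\rm edge}).\tag{4.2}$$

*The effect of the switches.* If $E$ is unsplit, then $x_E\le0$ by (2.1). If $E$ is not a leaf, then by Lemma 3.1

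$$x_E-\sum_{E'\text{ child of }E}x_{E'}\ =\ \text{the change of the gap of $E$ during $W$},\tag{4.3}$$

and this change is at most $Kv_E$, where $K:=2\kappa+4$.

Let $S_E$ be the total price of the split runs among $E$ and its descendants, and put $y_E:=x_E-KS_E$. For unsplit $E$ we have $y_E=x_E\le0$. Leaves are unsplit, so (4.3) and induction show that $y_E\le0$ for every run. The weights of a run and its ancestors sum to at most one. Therefore

$$\sum_Ew_Ex_E\le KV_{\rm split}+\sum_Ew_Ey_E.\tag{4.4}$$

*The surplus of the fatal runs.* Let $E$ be fatal and unsplit. Its children are unsplit as well. By (4.3), the two nonpositive numbers $y_E$ and $\sum_{E'}y_{E'}$ differ by at least $\kappa v_E$. Their sum is therefore at most $-\kappa v_E$.

The run $E$ and its children all have weight at least $\varepsilon^{j_E+1}/2$. Each run belongs to at most two such families, once as the parent and once as a child. As all terms are nonpositive,

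$$\sum_Ew_Ey_E\le-\frac{\kappa\varepsilon}{4}\,F=-2BF.\tag{4.5}$$

Insert (4.2), (4.4) and (4.5) into (4.1). The terms with $F$ cancel, and $K+2B=32B^2+2B+4\le33B^2$. The comparator was arbitrary, so the bound holds for $R(P)$. $\square$

The proof uses (2.1) only on the sequence actually played, and only on intervals inside a block.

## 5 Switching

It remains to count split runs. We assume (2.1) throughout this section. Runs of the same height are disjoint. A partition of $[1,T]$ into at most $m$ blocks therefore splits fewer than $m$ runs of each height.

### 5.1 Known Horizon

**5.1. THEOREM.** *Fix any clock and numbers $M\ge m\ge1$. Run the cascade with $B=4$ and roots of the least height $H$ with $4^H\ge M/m$. Every partition $P$ of $[1,T]$ with at most $m$ blocks and $\sum_{I\in P}\mu(I)\le M$ satisfies*

$$R(P)\le C\,m\,\bar v(M/m).$$

*In particular, the time clock gives $R(P)\le C\,m\,\bar v(T/m)$.*

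*Proof.* Fewer than $m$ roots are split. Every other root, except possibly the last, is full and lies inside a block. There are at most $M/4^H\le m$ of these. Hence $V_{\rm root}\le2m\,v(4^H)$, while $V_{\rm split}\le m\,\bar v(4^H)$. Apply Theorem 4.1, and use $4^H\le4M/m$ and (2.2). $\square$

**5.2. COROLLARY.** *In every stationary game, for $1\le m\le T$,*

$$m\,\mathcal V(\lfloor T/m\rfloor)\ \le\ \mathcal V(T,m)\ \le\ C\,m\sum_{h\ge0:\ 4^h\le T/m}\bigl(1+\mathcal V(4^h)\bigr).$$

*If $\mathcal V(n)=\Theta(n^\alpha)$ with $0<\alpha\le1$, then $\mathcal V(T,m)=\Theta(m^{1-\alpha}T^\alpha)$.*

*Proof.* For the lower bound, Adversary plays $m$ static games in a row. For the upper bound, note that $\mathcal V$ is nonnegative and nondecreasing, and that restarting makes it subadditive. So $v(n):=1+\mathcal V(\lceil n\rceil)$ meets the conditions of Section 2.3, and Theorem 5.1 applies. In the polynomial case the sum is of the order of its last term. $\square$

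For the two constant experts of [10] this gives $\Theta(\sqrt{mT})$.

### 5.2 Unknown Horizon and Number of Blocks

**5.3. THEOREM.** *Run the cascade with the time clock, $B=4$ and growing roots. The following hold for all $T$ simultaneously.*

1. *Every interval $W\subseteq[1,T]$ has $L(W)-L^*(W)\le C\,\bar v(T)$.*
2. *Suppose that $v(4n)\le4^\alpha v(n)$ for all $n$, where $\alpha<1$. Then for every $m\le T$, every partition $P$ of $[1,T]$ into at most $m$ blocks has $R(P)\le C_\alpha\,m\,\bar v(T/m)$.*

*Proof.* Let $H$ be the height of the last root that meets $[1,T]$, so that $4^H\le4T$. For the first claim, take $W$ as the only block. Each of the three sums in Theorem 4.1 then has at most one term per height, and (2.2) finishes the proof.

For the second claim, let $r_h$ be the number of runs of height $h\le H$. At most $T/4^h+1\le5T/4^h$ cells have height $h$. A run begins when its cell opens or just after a fatal run of greater height. Thus

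$$r_h\le5T/4^h+\sum_{g>h}r_g,$$

and downward induction gives $r_h\le8T/4^h$. There is one root per height, and $T/4^h\ge1/4$. So Theorem 4.1 yields

$$R(P)\le C\sum_{h=0}^Hv(4^h)\min\{m,\,T/4^h\}.$$

Let $g$ be the largest height with $4^g\le T/m$. The terms with $h\le g$ sum to $m\,\bar v(T/m)$. The term with $h=g+i$ is at most $4m\,v(4^g)\,4^{-(1-\alpha)i}$, and these bounds form a geometric series. $\square$

**Example** Consider bounded linear losses on a strongly convex set. Suppose that each loss vector is preceded by a hint whose correlation with it is at least a fixed positive constant. Dekel et al. [6] obtain static regret $O(\ln(en))$ in this game. Theorem 5.3 gives switching regret $O(m\ln^2(eT/m))$ for all $m$ and $T$ at once.

### 5.3 Blocks of Unequal Length

At polynomial rates we can charge each block according to its own length.

**5.4. THEOREM.** *Let the clock be additive, and let $v(n)=a\,n^\alpha+b$ with $0<\alpha<1$, $a,b\ge0$ and $a+b\ge1$. Run the cascade with $B=\lceil4^{1/\alpha}\rceil$ and growing roots. For every $T$ and every partition $P$ of $[1,T]$,*

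$$R(P)\le C_\alpha\Bigl(a\sum_{I\in P}\mu(I)^\alpha+b\,|P|\ln(eM)\Bigr),\qquad\text{where }M:=\mu([1,T]).$$

With the time clock and $b=0$, this is within a constant factor of the guarantee for restarting at the true switch times.

*Proof.* The height $H$ of the last root satisfies $B^H\le BM$. The part $b$ of the prices contributes at most $b\,|P|\,(H+1)$ to $V_{\rm root}+V_{\rm split}$. This gives the second term.

For the other part, define for $0\le h\le H$

$$p_h:=\sum_{I\in P}\min\{1,\mu(I)/B^h\}\ \ge\ \min\{1,M/B^h\}\ \ge\ 1/B.$$

Let $n_h$ count the split cells of height $h$, and let $r_h$ count all runs of these cells. Every split run is included in this count.

The blocks that meet a full cell of height $h$ together contribute at least $1$ to $p_h$. Each block meets at most two split cells of height $h$. So at most $2p_h$ split cells of that height are full. Any other split cell is the last child of a split cell, or is the last root. Also, ancestors of split cells are split. Hence

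$$n_h\le(B+2)p_h+n_{h+1}\qquad\text{and}\qquad r_h\le n_h+\sum_{g>h}r_g,$$

with $n_{H+1}=0$. Write $\|z\|:=\sum_{h=0}^HB^{\alpha h}z_h$. Since $B^\alpha\ge4$,

$$\|n\|\le(B+2)\|p\|+\tfrac14\|n\|\qquad\text{and}\qquad\|r\|\le\|n\|+\tfrac13\|r\|.$$

The split runs therefore contribute at most $a\|r\|\le2(B+2)\,a\|p\|$. The roots contribute at most $Ba\|p\|$. Finally, summing the geometric series on either side of $B^h=\mu(I)$ gives $\|p\|\le C_\alpha\sum_I\mu(I)^\alpha$. Apply Theorem 4.1. $\square$

## 6 Variations

### 6.1 Loss Horizon

Koolen asks how to compete with composite experts, such as switching ones, under a loss horizon [10, Section 2.11]. For switching experts it suffices to change the clock.

**6.1. COROLLARY.** *Suppose that we can evaluate $L^*$ on past intervals. Let $d\ge1$, and suppose that for every $k'\ge0$ we have a strategy with regret at most $\sqrt{dk'}+d$ when started on any interval with $L^*\le k'$. Given $T$, $m\le T$ and $k\le T$, the cascade guarantees*

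$$R(P)\le C\bigl(\sqrt{dmk}+dm\ln(eT/m)\bigr)$$

*for every partition $P$ of $[1,T]$ into at most $m$ blocks with $\sum_{I\in P}L^*(I)\le k$.*

*Proof.* The function $L^*$ is superadditive, so $\mu(I):=|I|+(T/m)L^*(I)$ is a clock. The last trial of an interval adds at most $1$ to the regret. Thus (2.1) holds with $v(n)=1+d+\sqrt{dnm/T}$.

Apply Theorem 5.1 with $M=T(1+k/m)$. We have $M/m\le2(T/m)^2$ and

$$\bar v(M/m)\le(1+d)\bigl(1+\log_4(M/m)\bigr)+2\sqrt{d(1+k/m)}.\qquad\square$$

### 6.2 Slowly Varying Losses

Other data-dependent bounds transfer in the same way. Suppose that our actions are distributions on $N\ge2$ experts with loss vectors $\ell_t$. Put $D(I):=\sum_{t\in I}\|\ell_t-\ell_{t-1}\|_\infty^2$, with $\ell_0:=\ell_1$.

Optimistic exponential weights, tuned to a bound $D$ on this variation, has static regret $O(\sqrt{(1+D)\ln N})$ [4, 12]. For known $T$, use the additive clock $|I|+T\,D(I)$. Then Theorem 5.4 with $\alpha=1/2$ gives, for all partitions at once,

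$$R(P)\le C\sqrt{\ln N}\,\Bigl(\sum_{I\in P}\sqrt{D(I)}+|P|\ln(eT)\Bigr).$$

### 6.3 Restarts Alone

Let *schedule $j$* follow, in each trial, the copy of rank $\min\{j,r\}$. By Lemma 3.1, it follows each of its copies from start to finish. It is simply the base strategy with restarts.

Draw $j\ge0$ with probability $(1-\varepsilon)\varepsilon^j$. This reproduces the weights of Algorithm 3.1, so the expected regret of the drawn schedule is bounded by (4.1). Against an oblivious Adversary we may therefore draw $j$ once, before the game. All our bounds then hold in expectation, and the other copies serve only to time the restarts.

## 7 The Sum over Scales Is Necessary

We now show that $\bar v$ cannot be replaced by anything of smaller order, even with two constant experts.

**7.1. THEOREM.** *Let $v$ be nondecreasing, with $v(1)=1$ and $v(n)/\sqrt n$ nonincreasing. There is a stationary game with two experts in which $v(n)/20\le\mathcal V(n)\le v(n)/2$ for all integers $n\ge1$, and*

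$$\mathcal V(T,m)\ge c\,m\,\bar v(T/m)\qquad\text{for all }3\le m\le T,$$

*where $c>0$ is an absolute constant.*

*Proof.* In each trial Adversary announces an integer $k\ge1$, we choose $p\in[-1,1]$, and she reveals $y\in\{-1,+1\}$. The loss is $\frac12+\frac14g(p)$, where

$$g(p):=v(k)\Bigl(\frac{p^2}{2k}-\frac{py}{\sqrt k}\Bigr).$$

Since $\theta:=v(k)/\sqrt k\le1$, the loss lies in $[0,1]$. The two experts always play $-1$ and $+1$.

*Static upper bound.* Run exponential weights on the losses $g$ with rate $\eta:=1/(2v(n))$. Play the mean $p$ of an expert $\sigma\in\{-1,+1\}$ drawn from the weights. The inequality $e^z\le1+z+z^2$ for $|z|\le1$, applied to $z=\eta\theta y(\sigma-p)$, gives

$$g(p)+\frac1\eta\ln\mathbb E\,e^{-\eta g(\sigma)}\le(1-p^2)\,\theta^2\Bigl(\eta-\frac1{2v(k)}\Bigr).$$

The right side is nonpositive if $k\le n$. If $k>n$, it is at most $\eta\,v(n)^2/n=v(n)/(2n)$.

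The mix losses $-\frac1\eta\ln\mathbb E\,e^{-\eta g(\sigma)}$ telescope to at most the loss of the best expert plus $(\ln2)/\eta$. So on at most $n$ trials the regret is at most $\frac14(2\ln2+\frac12)v(n)\le v(n)/2$.

*Static lower bound.* Adversary announces $k=n$ and draws fair signs for $n$ trials. Our expected total of $g$ is nonnegative. Khintchine's inequality $\mathbb E|\sum_ty_t|\ge\sqrt{n/2}$ shows that the expected total of the best expert is at most $(\frac12-\frac1{\sqrt2})v(n)$. Hence $\mathcal V(n)\ge v(n)/20$.

*Switching lower bound.* After announcing $k$, Adversary now draws $y$ with mean $-1/\sqrt k$. Then $\mathbb E\,g(p)=\frac{v(k)}k(\frac{p^2}2+p)$ is minimised at $p=-1$. So our expected loss is at least that of expert $-1$.

A *stage of size $k$* consists of $k$ trials with announcement $k$. It *succeeds* if its outcomes sum to at least $\sqrt k$. In that case expert $+1$ beats expert $-1$ on the stage by at least $v(k)/2$.

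The success probability is positive for every $k\ge2$. By the central limit theorem it tends to the probability that a standard normal variable exceeds $2$. So it is at least an absolute constant $q>0$ for all $k\ge2$. Fix a power of four $D\ge2/q$, and put $n:=T/m$.

If $n<D^2$, then $\bar v(n)$ is bounded by a constant, and $\mathcal V(T,m)\ge m\mathcal V(1)\ge m/20$ suffices. Otherwise choose $J\ge1$ with $D^{J+1}\le n<D^{J+2}$.

Adversary plays stages of sizes $D,D^2,\ldots,D^J$ in order. She returns to size $D$ after a failure, and also after all $J$ stages have succeeded. We call such a sequence of $J$ successes a *climb*. The expected time $t_i$ until the first $i$ stages succeed in a row satisfies $t_0=0$ and

$$t_i\le(t_{i-1}+D^i)/q.$$

By induction $t_i\le D^{i+1}$. So $u:=\lfloor(m-1)/2\rfloor\ge m/4$ climbs take expected time at most $T/2$. By Markov's inequality they are completed within $T$ trials with probability at least $1/2$.

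In that event, let the comparator play $+1$ during these $u$ climbs and $-1$ elsewhere. This uses at most $2u+1\le m$ blocks. Otherwise let it play $-1$ throughout. It follows that

$$\mathcal V(T,m)\ge\frac m{16}\sum_{i=1}^Jv(D^i).$$

Finally, $\bar v(n)\le(\log_4D)\sum_{i=1}^{J+2}v(D^i)$, and the last two terms of this sum are each at most $D\,v(D^J)$. $\square$

A bound for every interval gives a bound three times as large for three blocks. So the first claim of Theorem 5.3 is also tight for these $v$.

## 8 Strong Adaptivity Does Not Transfer

Switching bounds are commonly derived from *strongly adaptive* bounds, which control the regret on each interval in terms of its own length. Daniely et al. [5] turn static regret $n^\alpha$ into regret $O(|I|^\alpha+\sqrt{|I|}\ln T)$ on every interval $I$.

In view of Theorem 5.4, one might hope to replace the square root by $|I|^\alpha$. Assumption (2.1) does not allow this.

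**8.1. THEOREM.** *Fix $0<\alpha<1/2$ and $0<c<\min\{\alpha(\frac12-\alpha),\frac{\alpha^2}2\}$. For every large $T$ there is a non-stationary game with $T$ trials that satisfies (2.1) with the time clock and $v(n)=n^\alpha$, but in which every strategy suffers regret above $T^c|I|^\alpha$ on some interval $I$ of some play.*

*Proof.* Put $b:=\lceil T^\alpha\rceil$, $N:=\lfloor T^{\alpha-\alpha^2/2}\rfloor$ and $\tau:=\lfloor T/N\rfloor$. For large $T$ we have $\tau\ge2b$. The game starts with $N$ periods of length $\tau$. The first $b$ trials of each period form a *burst*.

There is one expert, whose loss is always $1/2$. Our actions are the mixtures of a *safe* and a *risky* action. Outside the bursts both have loss $1/2$. Inside a burst the safe action has loss $\frac12+b^{\alpha-1}$, and the risky action has loss $\frac12+\frac12z_t$ for a sign $z_t$ chosen by Adversary.

*The base strategy.* For $n\le\tau/2$, let $A_n$ play safe. An interval of length at most $n$ meets at most one burst, so the regret is at most $b^{\alpha-1}\min\{n,b\}\le n^\alpha$.

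For $n>\tau/2$, let $A_n$ play risky. It suffices to consider $n\le T$. An interval of length at most $n$ contains at most $5nb/\tau$ burst trials. For fair signs, Hoeffding's inequality bounds the probability of regret above $n^\alpha$ on it by

$$\exp\Bigl(-\frac{2\,T^{2\alpha-1}\tau}{5b}\Bigr)=\exp\bigl(-\Omega(T^{\alpha^2/2})\bigr).$$

Call a sign sequence *good* if (2.1) holds on it. By a union bound, fair signs are good with probability at least $1-T^{-2}$. We restrict Adversary to good sequences.

*The lower bound.* Put $K:=T^c$, and suppose that a strategy has regret at most $K|I|^\alpha$ on all intervals of all good sequences. Extend it arbitrarily to the other sequences, and draw fair signs. Let $p_t$ be its weight on the risky action.

Within a burst, start from $U=0$ and update $U_t:=\max\{0,U_{t-1}+p_tz_t\}$. Checking the cases $U_{t-1}\ge p_t$ and $U_{t-1}<p_t$ shows that

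$$\mathbb E[U_t^2-U_{t-1}^2]\ge\mathbb E[p_t^2]/2.$$

The final value of $U$ is zero or a sum of $p_tz_t$ over a subinterval of the burst. Such a sum is at most twice the regret there. So $U\le2Kb^\alpha$ on good sequences, and $U\le T$ always. Summing over the burst,

$$\mathbb E\sum_tp_t^2\le8K^2b^{2\alpha}+2\le b/4$$

for large $T$, because $c<\alpha(\frac12-\alpha)$. By Cauchy–Schwarz, $\mathbb E\sum_tp_t\le b/2$.

The risky action has expected regret zero. The safe action therefore makes each burst cost at least $b^\alpha/2$ in expectation. The expected regret on $[1,T]$ is thus at least $Nb^\alpha/2=\Omega(T^{\alpha+\alpha^2/2})$. By assumption it is at most $T^{c+\alpha}+1$, a contradiction. $\square$

In this game Adversary is restricted and the expert is not an action. The theorem rules out reductions that rely on (2.1) alone. It does not rule out strongly adaptive algorithms that exploit further structure.

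## 9 Related Research

**Switching Between Experts** Herbster and Warmuth [9] introduced Fixed Share for finitely many experts, and Adamskiy et al. [1] analyse its regret on intervals. For the binary game of [10], the order $\sqrt{mT}$ already follows from the chaining bound of Cesa-Bianchi and Lugosi [3] for static experts. We claim no novelty for that special case. Our sum $\bar v$ resembles a chaining sum over time scales.

**Reductions to Static Regret** Running copies of a base strategy on intervals of geometric lengths goes back to Willems [15]. The idea was developed by Hazan and Seshadhri [8], György et al. [7] and Daniely et al. [5], and our cells borrow it. In that line of work the master algorithm costs $m$ times a power of $\ln T$ for exp-concave losses. For general convex losses it costs $\sqrt{mT}$ times a power of $\ln T$.

For exp-concave losses the additive overhead can be smaller than ours, for example when $v(n)=d\ln(en)$ with large $d$. Theorem 7.1 shows that such improvements need an assumption beyond the static bound.

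**All Partitions at Once** The closest result is the RESET algorithm of Pasteris et al. [11]. It uses a binary tree of copies to achieve regret $O(\sum_I\sqrt{|I|})$ in online convex optimisation, for all partitions and without logarithms. Its nodes run two-expert master algorithms, whose overhead is itself of square-root order. Theorem 5.4 gives the analogous guarantee for every exponent in $(0,1)$.

**Restarting After a Test** Wei and Luo [14] run optimistic base algorithms at several time scales and restart when a test fails. Their reduction is for stochastic environments and rates of at least $\sqrt n$, and unlike ours it handles partial feedback. In their analysis, tests rarely fail while the environment is stable. Bhaskara et al. [2] combine algorithms with fast static rates by abandoning one when its observed regret is too large. In the cascade, tests may fail very often within a block. The new ingredient is the cancellation between (4.2) and (4.5), which makes these failures free.

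## 10 Conclusion

We showed that in every full-information game with losses in $[0,1]$, a static bound $v$ on all intervals yields switching regret $O(m\,\bar v(T/m))$. The reduction needs logarithmically many copies of the base strategy, and their weights depend only on rank. At polynomial rates it matches, up to a constant, the guarantee available when the switch times are known. For $m\ge3$ and each rate covered by Theorem 7.1, there is a game in which nothing better is possible.

Several questions remain.

1. Our constants are large. What is the smallest factor by which switching regret must exceed $m\,\mathcal V(T/m)$ in the worst game with static rate $n^\alpha$?
2. Can the cascade be run without knowing $v$?
3. Does Theorem 5.4 extend to clocks that are not additive, such as the loss clock of Section 6.1?
4. Does the separation of Theorem 8.1 occur in a stationary game?
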